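# Exact Thresholds via Shared Random Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papadimitriou, Petti and Vempala showed that random iterative constructions from small AND/OR trees realize any uniform threshold function of $n$ inputs, and that $O(n^3)$ items make them correct on every input. We reduce the size to $O(n\log n)$, with depth at most $4.64\log_2 n$. The primitives are the two-input AND and OR, and the bounds are uniform over all thresholds. The size matches that of the AKS sorting network. At the same time the depth is below Valiant's $5.3\log_2 n$, which had been attained with $O(n^3)$ gates. The construction pairs items at random without replacement, and combines almost $n$ trials with one-sided error that share nearly all of their gates. We also show that cubic size is necessary when leaves are sampled independently.

## 1 Introduction

**Iterative constructions.** In the neuroidal model of Valiant (1994), two existing items can be combined into an item that fires on their AND or on their OR. Papadimitriou, Petti and Vempala (2016) studied what happens when small trees of these operations are attached, level after level, to randomly chosen items. Every uniform threshold arises this way. Their Theorem 1.8 states that $O(\varepsilon^{-2}\ln(1/\gamma))$ items give error probability $\gamma$ on an input at distance $\varepsilon$ from the threshold. Hence $O(n^3)$ items suffice for all inputs at once. This is far more than the number of inputs, which leads to the question studied here.

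*Can random pairings compute a threshold exactly, with a nearly linear number of items and no increase in depth?*

**Monotone circuits and sorting networks.** All logarithms are to base $2$. Valiant (1984) gave monotone formulae for majority of depth $5.3\log n$, and Boppana (1985) proved that amplification by read-once formulae cannot do better. Hoory, Magen and Pitassi (2006) obtained this depth with $O(n^3)$ gates. They also lowered the size to about $n^{1+\sqrt2}$ at depth about $9.9\log n$.

The smallest published size is $O(n\log n)$, from the sorting network of Ajtai, Komlós and Szemerédi (1983). Its depth constant was reduced by Paterson (1990), and then to $1830$ by Chvátal (1992). Pippenger (1991) and Jimbo and Maruoka (1996) found selection networks with small constants in the size, of depth $O(\log^2 n)$ and $O(\log n)$ respectively. Dobrokhotova-Maikova, Kozachinskiy and Podolskii (2024) give a recent account of the area. The work closest to ours in technique is that of Leighton and Plaxton (1998), who used a butterfly tournament to sort *most* inputs in depth about $7.44\log n$.

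**Our work.** We obtain the size of the sorting networks together with a depth smaller than Valiant's.

| Construction | Size | Depth |
|---|---|---|
| Valiant | $O(n^{5.3})$ | $5.3\log n$ |
| Hoory, Magen, Pitassi | $O(n^3)$ | $5.3\log n$ |
| Hoory, Magen, Pitassi | about $n^{2.42}$ | about $9.9\log n$ |
| AKS, Chvátal | $O(n\log n)$ | $1830\log n$ |
| Theorem 1.1 | $O(n\log n)$ | $4.64\log n$ |

The basic operation keeps both the AND and the OR of each random pair, so the number of firing items never changes.

### 1.1 Tournaments

An *item* is an input, a constant, or a gate computing the AND or OR of two earlier items. It *fires* if its value is $1$. Size is the number of gates, and fan-out is unrestricted. A *pool* $P$ is a list of items. We write $|P|$ for its length and $\|P\|$ for the number of its items that fire. Its *density* is $\|P\|/|P|$.

> **Tournament($P,T$)**, for $|P|$ a multiple of $2^T$:
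>
> Set $P_\varnothing=P$. For $\ell=0,\dots,T-1$ and each word $u\in\{\wedge,\vee\}^{\ell}$, *split* $P_u$ as follows.
> 1. Choose a uniformly random perfect matching of the positions of $P_u$.
> 2. For each matched pair $y,y'$, put $y\wedge y'$ in $P_{u\wedge}$ and $y\vee y'$ in $P_{u\vee}$.

The pools $P_w$ with $w\in\{\wedge,\vee\}^T$ are the *classes*. A tournament has $T|P|$ gates and depth $T$, and $\sum_w\|P_w\|=\|P\|$. It is a wiring pattern on positions, so it can be drawn before the items of $P$ are known.

### 1.2 Results

Let $\mathrm{Th}^n_k(x)=1$ if $\|x\|\ge k$, and $\mathrm{Th}^n_k(x)=0$ otherwise.

**Theorem 1.1.** *For all sufficiently large $n$ and every $1\le k\le n$, there is a random construction of size $O(n\log n)$ and depth at most $4.64\log n$ that, with probability $1-o(1)$, computes $\mathrm{Th}^n_k$ on all $2^n$ inputs. All bounds are uniform in $k$.*

One *run* of the construction repeatedly plays a tournament on a shrinking pool, the core. Classes that should be almost constant are set aside, and their few exceptional values are later returned to the core. A run has depth about $3.64\log n$ and never accepts wrongly. An OR of about $n$ independent runs would be exact, but its size would be about $n^2\log n$.

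The main step is to remove this factor of $n$. A pool of size $m$ receives only about $n/m$ different tournaments in all the runs together. We prove that on every input, half of these strongly dependent runs still succeed.

Several ingredients have earlier sources. Tournaments come from Leighton and Plaxton. Their polynomials also describe polarization of the erasure channel (Arıkan, 2009), and we take the rate of polarization from Mondelli, Hassani and Urbanke (2016). Repairing errors while the main computation continues is the principle of the AKS network. Sorting blocks to shorten a union bound appears in Chvátal's notes. Weighting a wire by the number of comparisons it has lost goes back to lower bounds for selection networks (see Yao, 1980). Taking an OR of one-sided trials is the argument of Adleman (1978).

Our wiring rule differs from that of Papadimitriou, Petti and Vempala, who sample leaves independently. The next theorem shows that some change is needed.

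**Theorem 1.2.** *Let $n$ be even, let $N\le n^3/64$, and let $\Phi:\{0,1\}^N\to\{0,1\}$ be monotone. Choose $i_1,\dots,i_N$ independently and uniformly from $\{1,\dots,n\}$. The probability that $\Phi(x_{i_1},\dots,x_{i_N})=\mathrm{Th}^n_{n/2}(x)$ for all $x$ is at most $1/2+O(1/n)$.*

An iterative tree whose first level has $N$ leaves takes this form once its other random choices are fixed. So cubic size is optimal in that model, if success is required with high probability.

Sections 2 and 3 analyze tournaments. Theorem 1.1 is proved in Section 4 and Theorem 1.2 in Section 5. Throughout, $n$ and $T$ are sufficiently large.

## 2 Polynomials of tournaments

Let $f_\wedge(z)=z^2$ and $f_\vee(z)=2z-z^2$. For a word $w$, let $f_w$ apply these maps in the order of its letters. Each $f_w$ is increasing on $[0,1]$, and the average of $f_w(z)$ over $w\in\{\wedge,\vee\}^T$ is $z$. If $\bar w$ is obtained from $w$ by exchanging the two letters, then $f_{\bar w}(1-z)=1-f_w(z)$.

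We use the following published estimate. It is Lemma 6 of Mondelli, Hassani and Urbanke (2016) for the erasure channel, applied to the function constructed in the proof of their Theorem 2. Their constant $3.639$ comes from a rigorous computer calculation.

**Lemma 2.1 (Mondelli, Hassani and Urbanke).** *For every $\alpha\in(0,1)$ and $\nu>3.639$ there is a constant $c$ such that, for all $T$ and all $z\in[0,1]$,*
$$2^{-T}\sum_{w\in\{\wedge,\vee\}^T}\big(f_w(z)(1-f_w(z))\big)^\alpha\le c\,2^{-T/\nu}.$$

Fix
$$\mu=3.6395,\qquad B=2^{\lfloor T/\mu\rfloor},\qquad \xi=2^{-142T},\qquad z^\pm=\tfrac12\pm2^{-T}.$$
Then $B\le1.21^T$ and $2B\le 2^{T/3}$.

**Definition 2.2.** A word $w$ of length $T$ is *low* if $f_w(z^+)\le\xi$, *high* if $f_w(z^-)\ge1-\xi$, and *middle* otherwise. The same names apply to the class $P_w$.

**Lemma 2.3.** *The numbers of low and high words are equal and positive. At most a $1/(2B)$ fraction of the words are middle.*

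**Proof.** The map $w\mapsto\bar w$ exchanges low and high words, and the word $\wedge^T$ is low.

Choose $\nu\in(3.639,\mu)$ and $\alpha>0$ with $142\alpha<1/\nu-1/\mu$. By Lemma 2.1 and Markov's inequality, for any $z$ the fraction of words with $f_w(z)\in[\xi,1-\xi]$ is at most
$$c\,(2/\xi)^\alpha\,2^{-T/\nu}=o(1/B).$$
Apply this to $z^+$ and $z^-$. Any middle word not yet counted has $f_w(z^+)-f_w(z^-)>1/2$. This difference is nonnegative for all words and has average $2^{1-T}$. So these remaining words form a fraction at most $2^{2-T}=o(1/B)$. ∎

## 3 Finite tournaments

### 3.1 Dense pools

A tournament is *accurate* on a pool of density $z$ if every class $P_w$ has density within $\xi$ of $f_w(z)$.

**Lemma 3.1.** *Fix the values of a pool of size $M\ge2^{300T}$. A random tournament is inaccurate on it with probability at most $2^{-2^{-288T}M}$.*

**Proof.** Put $\tau=2^{-T}\xi$. Consider one split, of a pool with size $m\ge2^{-T}M$ and density $y$, conditioned on the earlier rounds. Let $X$ be the number of pairs in which both items fire. Then $2\,\mathsf E X/m=y^2-y(1-y)/(m-1)$, which is within $\tau/2$ of $y^2$.

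Generate the matching from a uniform permutation. A transposition changes $X$ by at most $1$, so Azuma's inequality for permutations gives
$$\Pr[\,|X-\mathsf EX|\ge\tau m/4\,]\le2e^{-\tau^2m/32}.$$
Outside this event, the two new pools have densities within $\tau$ of $f_\wedge(y)$ and $f_\vee(y)$.

There are fewer than $2^T$ splits. The probability that any of them fails is therefore at most $2^{T+1}\exp(-2^{-287T}M/32)\le2^{-2^{-288T}M}$. Both maps are $2$-Lipschitz, so if no split fails, the final error is at most $(2^T-1)\tau\le\xi$. ∎

### 3.2 Sparse pools

A *collision* is a matched pair in which both items fire. On a sparse pool, many tournaments together cause hardly more collisions than there are firing items.

**Lemma 3.2.** *Draw at most $2^T$ independent tournaments on $m$ positions, each with at most $T$ rounds. With probability at least $1-2^{1-3T}$, every assignment with $s\le2^{-133T}m$ firing positions causes at most $\frac{20}{19}s$ collisions in all the tournaments together.*

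**Proof.** The case $s=0$ is trivial. Fix an assignment with $s\ge1$. Each pool that is split has $m'\ge2^{-T}m\ge4s$ positions, of which at most $s$ fire.

Expose the matchings round by round. Within a pool, repeatedly reveal the partner of an unmatched firing item. Given the past, this step is a collision with probability at most $s/(m'-2s)\le2^{T+1}s/m$. Each round of each tournament has $s$ firing items, so there are at most $T2^Ts$ steps. For $h=\lceil20s/19\rceil$, the probability of at least $h$ collisions is at most
$$\binom{T2^Ts}{h}\Big(\frac{2^{T+1}s}{m}\Big)^h\le\Big(\frac{2^{3T}s}{m}\Big)^{20s/19}.$$
There are at most $(em/s)^s$ assignments of weight $s$. Together they contribute at most
$$\big(e\,2^{60T/19}(s/m)^{1/19}\big)^s\le\big(2^{4T}2^{-7T}\big)^s=2^{-3Ts}.$$
Summing over $s\ge1$ proves the lemma. ∎

Let $a(w)$ be the number of letters $\wedge$ in $w$, and let $\lambda=39/20$.

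**Lemma 3.3.** *Draw $D\le2^T$ independent $T$-round tournaments for a pool $P$, and denote their classes by $P^d_w$. With probability at least $1-2^{1-T}$, every assignment to $P$ with $s\le2^{-134T}|P|$ firing positions satisfies*
$$\sum_{d=1}^D\ \sum_{w:\,a(w)\ge1}\lambda^{a(w)}\,\|P^d_w\|\le3Ts.\tag{1}$$

**Proof.** Apply Lemma 3.2 to the $D$ tournaments together. For each $d$ and each word $u$ with $1\le|u|<T$, apply it also to the part of tournament $d$ that starts from $P^d_u$. These are at most $2^{2T}$ applications, so all conclusions hold with probability at least $1-2^{1-T}$. Assume they do, and fix an assignment. Every $P^d_u$ has density at most $2^{-133T}$.

Let $K^d_u$ count the collisions in the splits of $P^d_u$ and its descendants, with $K^d_u=0$ when $|u|=T$. Then
$$\sum_dK^d_\varnothing\le\tfrac{20}{19}s\qquad\text{and}\qquad K^d_u\le\tfrac{20}{19}\|P^d_u\|.$$
The split of $P^d_u$ has exactly $\|P^d_{u\wedge}\|$ collisions. Hence
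$$K^d_u=\|P^d_{u\wedge}\|+K^d_{u\wedge}+K^d_{u\vee}\ \ge\ \lambda K^d_{u\wedge}+K^d_{u\vee}.$$
By induction on $\ell$, we get $\sum_{|u|=\ell}\lambda^{a(u)}K^d_u\le K^d_\varnothing$.

A word $w$ with $a(w)\ge1$ consists of a prefix $u$, one letter $\wedge$, and a string of letters $\vee$. Different words of length $T$ give different prefixes $u$. Also $a(w)=a(u)+1$ and $\|P^d_w\|\le\|P^d_{u\wedge}\|\le K^d_u$. Summing over the $T$ possible lengths of $u$ bounds the left side of (1) by $\lambda T\cdot\frac{20}{19}s\le3Ts$. ∎

The right side of (1) does not grow with $D$, so a typical one of the $D$ tournaments gains a factor of $D$. The lemma also has a dual form, in which $\wedge$ is exchanged with $\vee$ and firing with not firing.

## 4 Finite constructions of exact thresholds

Let $n'<4n$ be the least power of two with $n'\ge2n$. Adding $n'/2-k$ constant ones and $n'/2+k-n$ constant zeros reduces $\mathrm{Th}^n_k$ to $\mathrm{Th}^{n'}_{n'/2}$. We may therefore assume that $n$ is a power of two and $k=n/2$. Constants can be eliminated from the final circuit without increasing its size or depth.

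Set
$$T=\lceil(\log n)^{2/3}\rceil,\qquad M_j=n/B^j,\qquad J=\max\{j:M_j\ge2^{300T}\},$$
$$Q=(T+1)^{J+1},\qquad W=2^{-T}n.$$
Since $J=O((\log n)^{1/3})$, we have
$$Q=2^{o(T)},\qquad M_J<2^{301T},\qquad JT\le\mu\log n+O(T).\tag{2}$$

To *sort* $m$ items means to apply the network of Ajtai, Komlós and Szemerédi. It has size $O(m\log m)$ and depth $O(\log m)$. We use it only for $m=2^{O(T)}$.

### 4.1 A single run

A run maintains one pool called the *core* and other pools called *reserves*. Each reserve is labeled low or high. A *stray* is a firing item in a low reserve or a non-firing item in a high reserve. Let $\mathrm{str}(P)$ be the number of strays in $P$.

> **Run($x$):**
>
> Cut the inputs into blocks of size $2^{300T}$ and sort each block. The outputs form the core $C_0$. There are no reserves at time $0$.
>
> For $j=0,\dots,J-1$, create the pools of time $j+1$:
> 1. Play a $T$-round tournament on $C_j$. Its low classes together form a new low reserve, and its high classes form a new high reserve.
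> 2. Play a $T$-round tournament on each active reserve $P$ of time $j$. For $a=0,\dots,T$, form a new reserve $P[a]$ with the same label. It consists of the classes whose words have exactly $a$ letters $\wedge$ if $P$ is low, or exactly $a$ letters $\vee$ if $P$ is high. Round its size up to a multiple of $2^T$ by adding constants that are not strays.
> 3. Call a new reserve $P$ *absorbed* if $|P|\le M_{j+1}/(4Q)$, *retired* if $|P|\ge M_{j+1}^3$, and *active* otherwise.
> 4. Form $C_{j+1}$ from the middle classes of $C_j$ and the newly absorbed reserves. Add $|P|$ constant ones for each such low reserve $P$, and $|P|$ constant zeros for each such high reserve $P$. Fill up to size $M_{j+1}$ with equally many zeros and ones.
>
> Finally, sort each active reserve $P$ of time $J$. *Keep* the $\min\{|P|,M_J\}$ outputs at the end where the strays collect, and retire the rest. Let $h$ be the number of kept high items. Sort $C_J$ together with all kept items, and let $G$ be the output that fires when at least $M_J/2+h$ of them fire.
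>
> The output $F$ is the AND of $G$ and all retired high items.

The schedule of pools and all their sizes depend only on $n$. The *parent* $P^-$ of a reserve $P$ is the pool whose tournament created it. Counting $C_{j+1}$ as a child of $C_j$, each pool has at most $T+1$ children, so there are at most $Q$ pools in total.

Step 4 is always possible. The middle classes have total size at most $M_{j+1}/2$ by Lemma 2.3. The absorbed reserves and their added constants also have total size at most $M_{j+1}/2$. Both totals are even.

Call the cores and active reserves of times $j<J$ the *playing* pools. Since $4Q\le B$, a playing pool of time $j$ has size at least $M_{j+1}\ge2^{300T}$. Thus, with $q_a=2^{-T}\binom Ta$,
$$|P[a]|\le2q_a|P|,\qquad\text{and}\qquad 2^{-T}|P^-|\le|P|\le|P^-|\ \text{ for every reserve }P.\tag{3}$$

**Lemma 4.1.** *For every choice of tournaments, every input $x$ and every time $j$,*
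$$\|x\|-\frac n2=\|C_j\|-\frac{M_j}2+\sum_{P\text{ low}}\mathrm{str}(P)-\sum_{P\text{ high}}\mathrm{str}(P),\tag{4}$$
*where the sums range over the active reserves of time $j$ and the reserves retired so far. If $F=1$, then $\|x\|\ge n/2$. If $\|x\|=n/2$ and no retired item is a stray, then $F=1$.*

**Proof.** Identity (4) holds at time $0$. Call $\|U\|-|U|/2$ the *excess* of a pool $U$. The two reserves made in step 1 have equal size. So the excess of $C_j$ equals that of its middle classes, plus the strays of the new low reserve, minus the strays of the new high reserve.

Step 2 preserves the number of strays. In step 4, an absorbed reserve with its added constants has excess $\mathrm{str}(P)$ if it is low and $-\mathrm{str}(P)$ if it is high. The filling has excess zero. This proves (4) by induction.

The final sorting also preserves strays. The item $G$ fires exactly when the right side of (4), with the retired items omitted, is nonnegative. If $F=1$, then $G$ fires and no retired high item is a stray, so the whole right side is nonnegative. If $\|x\|=n/2$ and no retired item is a stray, then the omitted terms are zero, so $G$ and $F$ both fire. ∎

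### 4.2 Sharing gates between runs

For a pool $P$, let $r(P)$ be the least number in $\{1,2,4,\dots\}$ with $r(P)|P|\ge W$. By this definition and (3),
$$W\le r(P)|P|\le|P|+2W,\qquad \frac{r(P)}{r(P^-)}\in\{1,2,4,\dots,2^T\}.\tag{5}$$
Let $R=W/M_J=r(C_J)$. For a playing pool $P$ of time $j$, the number $r(P)$ divides $r(C_{j+1})$, which divides $R$.

> **SharedRuns($x$):**
> 1. For each playing pool $P$, draw $r(P)$ tournaments, numbered $0,\dots,r(P)-1$. All draws are independent.
> 2. For $i=0,\dots,R-1$, build Run($x$), using tournament number $i\bmod r(P)$ on each playing pool $P$. Gates common to several runs are built once.
> 3. Output the OR of the $R$ outputs.

**Lemma 4.2.** *In run $i$, the items of $C_j$ depend only on $i\bmod r(C_j)$, and the items of a reserve $P$ depend only on $i\bmod r(P^-)$.*

**Proof.** The pool $C_0$ is common to all runs. Suppose the claim holds at time $j$, and let $P$ be a playing pool of that time. By (5), the residue $i\bmod r(P)$ determines the items of $P$. It also determines the tournament, and hence the classes. This proves the claim for the new reserves. It follows for $C_{j+1}$ because each such $r(P)$ divides $r(C_{j+1})$. ∎

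In particular, each pool $P$ occurs in at most $r(P)$ different *versions* among the runs.

**Lemma 4.3.** *SharedRuns has size $O(n\log n)$ and depth at most $(1+\mu)\log n+O(T)$.*

**Proof.** *Size.* One run adds at most $\sum_{j\ge1}M_j+Q2^T\le n$ constants. So at any time its core, active reserves and retired reserves hold at most $2n$ items in total. Summing (5) over these pools gives
$$\sum_Pr(P)|P|\le2n+2QW\le3n.$$
Each of the $J$ iterations therefore costs at most $3Tn$ gates, for a total of $O(n\log n)$.

By the same bound, it costs $O(Tn)$ to sort all versions of the last active reserves and to form the AND of each version of each retired high pool. The initial sorting also costs $O(Tn)$. Each run then needs $O(TQM_J)$ gates of its own for $G$ and $F$. Over all runs, and including the final OR, this is $O(TQW)=o(n)$.

*Depth.* Pools of time $j$ have depth at most $jT+O(T)$. Active reserves of time $J$ have size less than $M_J^3=2^{O(T)}$. So $G$, and the ANDs of the high items retired at the end, have depth at most $JT+O(T)$.

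A reserve of time $j$ that is retired in step 3 is no larger than its parent, so it has size at most $M_{j-1}^3$. Since $3\log B\le T$, a balanced AND of its items adds depth at most
$$3\log M_{j-1}=3(J-j+1)\log B+3\log M_J\le(J-j)T+O(T).$$
This AND therefore also has depth at most $JT+O(T)$. Combining the at most $Q$ results with $G$ adds $O(T)$, and the final OR adds $\log R\le\log n$. The bound follows from (2). ∎

### 4.3 Correctness on all inputs

Let $P$ be a playing reserve, and fix a residue modulo $r(P^-)$. The runs with this residue share one version of $P$. They use $D=r(P)/r(P^-)\le2^T$ tournaments on it, each equally often. We call these $D$ tournaments a *bundle*.

A bundle is *good* if it satisfies the conclusion of Lemma 3.3, in the dual form when $P$ is high, and *bad* otherwise. This property does not depend on the input.

**Lemma 4.4.** *With probability $1-o(1)$, both of the following hold.*

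1. *At most $R/4$ runs use a tournament from a bad bundle.*
2. *For every input and every $j<J$, the tournament on $C_j$ is inaccurate in at most $R/(4Q)$ runs.*

**Proof.** A run meets at most $Q$ bundles, and each is bad with probability at most $2^{1-T}$. Since $Q2^{1-T}=o(1)$, Markov's inequality gives the first statement.

For the second, fix the input and $j$, and condition on the tournaments of earlier times. Put $r=r(C_j)$. By Lemma 4.2, each of the $r$ tournaments for $C_j$ is applied to a single version, whose values are now fixed. These tournaments are independent, and each is used in $R/r$ runs. By Lemma 3.1, the probability that at least $r/(4Q)$ of them are inaccurate is at most
$$2^r\cdot2^{-2^{-288T}M_jr/(4Q)}\le2^{-2^{-290T}M_jr}\le2^{-2^{-291T}n}.$$
Here we used $M_j\ge2^{300T}$ and $M_jr\ge W$.

All values after the initial sorting depend only on the number of ones in each block. With $b=2^{300T}$, there are $(b+1)^{n/b}\le2^{2^{-299T}n}$ possibilities for these numbers. A union bound over them and over $j$ completes the proof. ∎

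We give each reserve $P$ of time $j$ a *budget* of strays,
$$\beta(P)=2^{-140T}\,\frac{n}{r(P^-)}\Big(\frac{M_j}{|P|}\Big)^{3/2}.$$

**Lemma 4.5.** *The budgets have the following properties.*

1. *If $P$ is retired in step 3, then $\beta(P)<1$.*
2. *If $P$ is active at time $j$, then $\beta(P)\le2^{-137T}\min\{|P|,M_j\}$.*
3. *If $P^-=C_j$, then $\beta(P)\ge2\xi M_j$.*
4. *If $P$ is a playing reserve and $D=r(P)/r(P^-)$, then $\beta(P[0])\ge\beta(P)$, and*
$$\beta(P[a])\ge12QT\,\lambda^{-a}\,\frac{\beta(P)}D\qquad\text{for }a\ge1.$$

**Proof.** By (5) and (3), $n/r(P^-)\le2^T|P^-|\le2^{2T}|P|$. So for $P$ of time $j$,
$$\beta(P)\le2^{-138T}M_j^{3/2}|P|^{-1/2}.$$
Part 1 follows from $|P|\ge M_j^3$. Part 2 follows from $M_j/|P|<4Q$ and $(4Q)^{3/2}\le2^T$.

For part 3, note that $r(C_j)M_j=\max\{M_j,W\}\le n$ and $|P|\le M_j$. The reserve $P$ has time $j+1$, so
$$\beta(P)\ge2^{-140T}M_jB^{-3/2}\ge2^{-141T}M_j\ge2\xi M_j.$$

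For part 4, the definition of $\beta$ and (3) give
$$\beta(P[a])\ge\frac{\beta(P)}D\,(2Bq_a)^{-3/2}.$$
When $a=0$ we have $2Bq_0\le2^{-2T/3}$, so the last factor is at least $2^T\ge D$. When $a\ge1$, the binomial theorem and $\lambda^{-2/3}<0.65$ give
$$Bq_a\lambda^{-2a/3}\le B\Big(\frac{1+\lambda^{-2/3}}2\Big)^T\le(1.21\cdot0.825)^T\le0.999^T.$$
Thus $(2Bq_a)^{-3/2}\ge\lambda^{-a}(2\cdot0.999^T)^{-3/2}$. This is at least $12QT\lambda^{-a}$, because $Q=2^{o(T)}$. ∎

**Proof of Theorem 1.1.** Lemma 4.3 gives the size. It also gives the depth, since $1+\mu<4.64$ and $T=o(\log n)$.

By Lemma 4.1, the circuit rejects every $x$ with $\|x\|<n/2$. It is monotone, so it suffices to show that it accepts every $x$ with $\|x\|=n/2$. Assume the conclusions of Lemma 4.4, and fix such an $x$.

Say that a run is *on track at time $j$* if $\mathrm{str}(P)\le\beta(P)$ for all its reserves of time at most $j$. Every run is on track at time $0$. Say that a run *fails at* a playing pool $P$ of time $j$ if it uses no bad bundle, is on track at time $j$, and has a reserve with parent $P$ that exceeds its budget. We show that at most $R/(4Q)$ runs fail at any given pool.

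*The core $C_j$.* Consider a run that is on track at time $j$. By parts 1 and 2 of Lemma 4.5, its retired reserves have no strays, and its active reserves have at most $Q2^{-137T}M_j\le2^{-T}M_j$ strays in total. By (4), the density of $C_j$ lies in $[z^-,z^+]$.

If the tournament on $C_j$ is accurate, then every low class has density at most $2\xi$ and every high class has density at least $1-2\xi$. Each of the two new reserves then has at most $2\xi M_j$ strays, which is within budget by part 3. So failure requires an inaccurate tournament, and Lemma 4.4 allows this in at most $R/(4Q)$ runs.

*A playing reserve $P$.* By duality, assume that $P$ is low. Consider the runs with a given residue modulo $r(P^-)$. If any of them fails at $P$, then their bundle is good and their common version of $P$ has at most $\beta(P)\le2^{-134T}|P|$ strays. By (1) and Markov's inequality, all but a $1/(4Q)$ fraction of the $D$ tournaments in the bundle satisfy
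$$\sum_{a\ge1}\lambda^a\,\mathrm{str}(P[a])\le12QT\,\frac{\beta(P)}D.$$
In addition, $\mathrm{str}(P[0])\le\mathrm{str}(P)\le\beta(P)$. For these tournaments, every $P[a]$ is within budget by part 4 of Lemma 4.5. Hence at most a $1/(4Q)$ fraction of the runs with each residue fail at $P$.

There are at most $Q$ pools, so at most $R/4$ runs fail somewhere. At most $R/4$ others use a bad bundle. Thus at least $R/2$ runs are on track at time $J$.

In such a run, the reserves retired in step 3 contain no strays. Each active reserve of time $J$ has at most $M_J$ strays, so all of them are kept after sorting. No retired item is a stray, and the run accepts by Lemma 4.1. ∎

## 5 Constructions with independent leaves

**Proof of Theorem 1.2.** If $N<n$, some input is never read and the construction fails. Assume $N\ge n$.

Let $c_v$ be the number of times input $v$ is sampled, and order the inputs by $c_v$, breaking ties by index. Let $x$ be the indicator of the $n/2$ least sampled inputs, and let $y$ be the indicator of the $n/2-1$ most sampled. A correct construction accepts $x$ and rejects $y$. The strings passed to $\Phi$ have weights $A_x=\sum_vc_vx_v$ and $A_y=\sum_vc_vy_v$. We show that $A_y\ge A_x$ with probability $1-O(1/n)$.

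The one input used by neither $x$ nor $y$ has count at most $2N/n$. Among all divisions of the inputs into two equal halves, the division by rank maximizes the difference of total counts. Therefore
$$A_y-A_x\ge S-\frac{2N}n,\qquad\text{where }S=\sum_{v=1}^{n/2}|c_{2v-1}-c_{2v}|.$$
Each difference $Y=c_{2v-1}-c_{2v}$ is a sum of $N$ independent symmetric variables with values in $\{-1,0,1\}$. Its variance is $\sigma^2=2N/n\ge2$, and $\mathsf EY^4\le\sigma^2+3\sigma^4\le4\sigma^4$. Hölder's inequality gives
$$\mathsf E|Y|\ge\frac{(\mathsf EY^2)^{3/2}}{(\mathsf EY^4)^{1/2}}\ge\frac\sigma2,$$
so $\mathsf ES\ge\sqrt{nN/8}$.

Changing one sample changes $S$ by at most $2$, so $\operatorname{Var}S\le2N$ by the Efron–Stein inequality. By Chebyshev's inequality, $S\ge\sqrt{nN}/4$ with probability $1-O(1/n)$. Since $N\le n^3/64$, this implies $S\ge2N/n$, and hence $A_y\ge A_x$.

Now condition on any counts with $A_y\ge A_x$. The samples appear in uniformly random order, so each of the two strings is uniform among the strings of its weight. Let $p_x$ and $p_y$ be their acceptance probabilities. Since $\Phi$ is monotone, $p_x\le p_y$. Both answers are correct with probability at most $\min\{p_x,1-p_y\}\le1/2$. ∎

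## 6 Discussion

The cubic size of iterative trees comes from sampling noise, and pairings that preserve the count avoid it. Our construction pays for this with more global control, since it follows a fixed schedule of pools. The result is also asymptotic: the $O((\log n)^{2/3})$ term in the depth has a very large constant. We close with three questions.

1. Can a local rule, such as the decaying weights of Papadimitriou, Petti and Vempala, replace the schedule while keeping the size nearly linear?

2. Valiant's amplifier doubles a small gap in about $3.27$ levels, whereas our runs use about $3.64$. Is depth $4.28\log n$ possible with nearly linear size?

3. Padding treats all thresholds alike. For $2\le k\le n/2$, can size $O(n\log k)$ be achieved together with depth $(1+o(1))\log n+3.64\log k$?
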